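# Bounding Proofs and Countermodels in the Logic of Relative Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern proved that a system AX, which has all propositional tautologies among its axioms, is sound and complete for relative likelihood in partially ordered structures. We strengthen this theorem by bounding both proofs and countermodels. A formula with $m$ distinct comparisons either fails in a structure with at most $\lfloor (m+1)^2/4\rfloor$ worlds or has an AX-proof with $O(2^m)$ lines. The first bound is exact, and the second is optimal up to a factor $O(m^{3/2})$. Some valid formulas of length $\ell$ need $2^{\Omega(\ell)}$ lines, in AX and in every other sound system for the same language given by finitely many schematic axioms and rules. Adding uniform substitution, which is not a schematic rule, removes the blowup. Every valid formula then has a proof with $O(m)$ lines, which is optimal, and also a proof with polynomially many symbols.

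## 1 INTRODUCTION

A *preferential structure* orders possible worlds by likelihood, and may leave some of them incomparable. Building on Lewis [1973], Halpern [1996, 1997] lifted such an order to sets of worlds, in order to interpret *comparisons* $\varphi\gg\psi$ ("$\varphi$ is more likely than $\psi$"). His main theorem says that a system AX is sound and complete for Boolean combinations of comparisons. Its characteristic axiom is the *qualitative* axiom
$$((\varphi_1\vee\varphi_2)\gg\varphi_3)\wedge((\varphi_1\vee\varphi_3)\gg\varphi_2)\Rightarrow(\varphi_1\gg(\varphi_2\vee\varphi_3)).$$

Completeness guarantees that each formula has a proof or a countermodel, but does not say how large these must be. Countermodels of polynomial size are known to suffice, and validity is co-NP complete [Friedman and Halpern 1994]. Since AX accepts every tautology as an axiom, complexity theory gives no reason to expect its proofs to be long. We show that they sometimes are, and that one additional rule makes them all short.

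Let $\theta$ be a formula with $m$ distinct comparisons and length $\ell$, where a primitive proposition counts as one symbol. As in Halpern's system, comparisons are not nested, and a tautology takes one line. We prove the following.

1. Either $\theta$ fails in a structure with at most $\lfloor(m+1)^2/4\rfloor$ worlds, or it has an AX-proof with $O(2^m)$ lines (Theorem 3.2). The number of worlds cannot be lowered for any $m$, and $\Omega(2^m/m^{3/2})$ lines are sometimes necessary.

2. In terms of length, the worst case is $2^{\Theta(\ell)}$ lines. The lower bound is unconditional, and holds for every sound system in this language with finitely many schematic axioms and rules (Corollary 3.6). The hard formulas have short proofs in the logic of total preorders.

3. If uniform substitution is added to AX, every valid $\theta$ has a proof with $O(m)$ lines, and this is optimal (Theorem 4.3). It also has a proof, possibly a different one, with polynomially many symbols (Theorem 4.4).

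Section 2 gives the construction of small structures on which the upper bounds rest. Section 3 treats proofs in AX, and Section 4 treats proofs with substitution. Earlier work is discussed in Section 5, and Section 6 concludes.

## 2 FROM COMPARISONS OF SETS TO ORDERS ON WORLDS

Let $\succeq$ be a reflexive and transitive relation on $W$, with strict part $\succ$. Following Halpern, for $U,V\subseteq W$ we write $U\succ^*V$ if $U\ne\emptyset$ and, for each $v\in V$, there is $u\in U$ such that $u\succ v$ and no $v'\in V$ satisfies $v'\succ u$. The requirement on $v'$ is redundant when $W$ is finite, as it is in all our constructions.

Suppose that we are given pairs $(U_1,V_1),\dots,(U_m,V_m)$ of subsets of a set $\Omega$, and a set $P\subseteq[m]=\{1,\dots,m\}$. A preordered set $W$ with a map $\pi:W\to\Omega$ *realizes* $P$ if $\pi^{-1}(U_i)\succ^*\pi^{-1}(V_i)$ holds exactly for $i\in P$. We put $U_0=V_0=\emptyset$, and write $U_I=\bigcup_{i\in I}U_i$ and $V_I=\bigcup_{i\in I}V_i$.

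The following notion is a form of the witnessing sets of Marti and Pinosio [2016], and goes back to the quasi-conjunction of Adams [1975].

**Definition 2.1:** A set $I\subseteq[m]$ *supports* an index $j\in\{0,\dots,m\}$ if $V_j\subseteq V_I$ and $U_I\subseteq U_j\cup V_I$. ∎

**Theorem 2.2:** *Suppose that, for each $j\in\{0,\dots,m\}\setminus P$,*

*(i) if $V_j=\emptyset$, then $U_j=\emptyset$, and*

*(ii) no nonempty subset of $P$ supports $j$.*

*Then $P$ is realized by a disjoint union of chains with at most $\lfloor(m+1)^2/4\rfloor$ worlds in all.*

**Proof:** We build a chain $C_j$ for $j=0$ and for each $j\notin P$ with $V_j\neq\emptyset$. Start with $I=P$. As long as there is a point $\omega\in U_I\setminus(U_j\cup V_I)$, add a new world labeled $\omega$ at the bottom of $C_j$, and delete from $I$ every $i$ with $\omega\in U_i$. Each round deletes at least one index. When the loop stops, $U_I\subseteq U_j\cup V_I$.

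If $j=0$, the final $I$ supports $j$, so it is empty by (ii). If $j\ne0$, then $V_j\not\subseteq V_I$. This follows from (ii) if $I\neq\emptyset$, and from $V_j\ne\emptyset$ otherwise. For $j\neq0$ we finish by adding, at the bottom of $C_j$, a world labeled by a point of $V_j\setminus V_I$. Worlds in different chains are incomparable, and $\pi$ sends each world to its label.

Let $i\in P$. A world labeled in $V_i$ enters a chain only after $i$ has been deleted, so it lies below a world labeled in $U_i$. Moreover, $C_0$ contains a world labeled in $U_i$. Thus the $i$th comparison holds.

Let $j\in[m]\setminus P$. If $V_j=\emptyset$, the $j$th comparison fails by (i). Otherwise it fails because the bottom world of $C_j$ is labeled in $V_j$ and no world above it is labeled in $U_j$.

It remains to count. Put $k=|P|$ and $h=m-k$. If the loop ends with $I=\emptyset$ for some $j\neq0$, then $C_j$ contains a world labeled in $U_i$ for each $i\in P$. We can then discard $C_0$, leaving at most $h(k+1)$ worlds. Otherwise every chain has at most $k$ worlds, for a total of at most $(h+1)k$. In both products the factors sum to $m+1$, which gives the bound. ∎

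No smaller bound is possible, whatever the shape of the order.

**Example 2.3:** Let $m\ge3$, $k=\lfloor(m-1)/2\rfloor$, and $h=m-k\geq2$. Let $\Omega$ be a grid with rows $A_0,\dots,A_k$ and columns $B_1,\dots,B_h$. Require the $k$ comparisons $(A_{i-1},A_i)$ to hold and the $h$ comparisons $(\Omega\setminus B_j,\ A_k\cap B_j)$ to fail. Making each column a chain meets these requirements.

Consider any finite realization. It is nonempty, since $k\ge1$. Its labels do not all lie in one column, since the comparisons for the other columns would then hold. So, for each $j$, some world is labeled in $A_k\cap B_j$ and has only worlds labeled in $B_j$ above it. The first $k$ comparisons let us climb from this world through all the rows. Hence there are at least $h(k+1)=\lfloor(m+1)^2/4\rfloor$ worlds.

For $m\le2$ the bound equals $m$. It is attained by requiring each of $m$ disjoint sets to be more likely than $\emptyset$. ∎

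## 3 THE LENGTH OF PROOFS IN AX

A *comparison* is an expression $\varphi\gg\psi$ with $\varphi$ and $\psi$ propositional. The language $\mathcal L$ consists of the Boolean combinations of comparisons. The constants $\mathit{true}$ and $\mathit{false}$ are available at both levels. A structure is a preordered set of worlds, each labeled with a truth assignment.[1] It satisfies $\varphi\gg\psi$ if $[\![\varphi]\!]\succ^*[\![\psi]\!]$, where $[\![\varphi]\!]$ is the set of worlds satisfying $\varphi$. The formula $K\varphi$, short for $\neg(\neg\varphi\gg\mathit{false})$, says that $\varphi$ holds at every world.

We use AX in the form given in [Halpern 1997]:

L1. All instances of propositional tautologies

L2. $\neg(\varphi\gg\varphi)$

L3. $((\varphi_1\vee\varphi_2)\gg\varphi_3)\wedge((\varphi_1\vee\varphi_3)\gg\varphi_2)\Rightarrow(\varphi_1\gg(\varphi_2\vee\varphi_3))$

L4. $K(\varphi\Rightarrow\varphi')\wedge K(\psi'\Rightarrow\psi)\wedge(\varphi\gg\psi)\Rightarrow(\varphi'\gg\psi')$

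Gen. $K\varphi$, for each propositional tautology $\varphi$

MP. From $\theta$ and $\theta\Rightarrow\theta'$ infer $\theta'$

Every theorem of AX is true in every structure [Halpern 1997, Theorem 3.1]. We do not assume completeness. A proof is a sequence of lines, each of which may be used any number of times.

Call the instances of L2–L4 and Gen *proper axioms*. A *valuation* assigns truth values to comparisons, treating them as unrelated atoms. A set $\Sigma$ *yields* $\theta$ if every valuation satisfying $\Sigma$ satisfies $\theta$. The *cost* of $\theta$ is the least size of a set of proper axioms that yields it. If the cost is $s$, every proof of $\theta$ has at least $s$ lines. Conversely, $s$ axioms, one instance of L1, and $s$ uses of MP make a proof. So it suffices to estimate costs.

**Lemma 3.1:** *The following formulas have cost $O(1)$.*

*D0. $(\varphi\gg\psi)\Rightarrow(\varphi'\gg\psi')$, if $\varphi\Rightarrow\varphi'$ and $\psi'\Rightarrow\psi$ are tautologies.*

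*D1. $K\alpha\wedge K\beta\Rightarrow K\gamma$, if $\alpha\wedge\beta\Rightarrow\gamma$ is a tautology.*

*D2. $(\varphi\gg\psi)\wedge(\varphi'\gg\psi')\Rightarrow((\varphi\vee\varphi')\gg(\psi\vee\psi'))$.*

*D3. $(\varphi\gg\psi)\wedge K(\varphi\Rightarrow\varphi'\vee\psi)\wedge K(\psi'\Rightarrow\psi)\Rightarrow(\varphi'\gg\psi')$.*

*D4. $\neg(\varphi\gg\psi)\wedge K\neg\psi\Rightarrow K\neg\varphi$.*

**Proof:** D0 follows from L4 and Gen. For D1, D0 gives $K\alpha\Rightarrow K(\neg\gamma\Rightarrow\neg\beta)$. So, given $K\alpha$, L4 takes us from $\neg\gamma\gg\mathit{false}$ to $\neg\beta\gg\mathit{false}$. For D2, weaken both premises by D0 and apply L3 with $\varphi_1=\varphi\vee\varphi'$, $\varphi_2=\psi$, and $\varphi_3=\psi'$.

For D3, L4 gives $(\varphi'\vee\psi)\gg\psi$, and L3 then gives $\varphi'\gg(\psi\vee\psi)$. Now use D0 and L4. For D4, D1 turns $K\neg\psi$ into $K(\psi\Rightarrow\mathit{false})$, so L4 takes us from $\neg\neg\varphi\gg\mathit{false}$ to $\varphi\gg\psi$. ∎

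We list the comparisons of a formula $\theta$ as $b_i=(\varphi_i\gg\psi_i)$, $i\in[m]$. We add $b_0$, with $\varphi_0=\psi_0=\mathit{false}$, so that $\neg b_0$ is an instance of L2. We write $\varphi_I$ and $\psi_I$ for disjunctions over $I$, the empty disjunction being $\mathit{false}$. Once a set $\Omega$ of truth assignments is chosen, $U_i$ and $V_i$ denote its subsets defined by $\varphi_i$ and $\psi_i$. A set $P\subseteq[m]$ is *bad* if $\theta$ is false when exactly the $b_i$ with $i\in P$ are true.

**Theorem 3.2:** *If $\theta\in\mathcal L$ has $m$ distinct comparisons, then either $\theta$ is false in a structure with at most $\lfloor(m+1)^2/4\rfloor$ worlds, or $\theta$ has an AX-proof with $O(2^m)$ lines. The bound on worlds is best possible for every $m$.*

**Proof:** Suppose that there is no such structure. We assemble a set of proper axioms, starting with $\neg b_0$.

First, for every nonempty $I\subseteq[m]$ we obtain
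$$\textstyle\bigwedge_{i\in I}b_i\Rightarrow(\varphi_I\gg\psi_I).\tag{1}$$
If we treat the sets in order of size, each needs $O(1)$ further axioms, by D2 and D0.

Call $E\subseteq[m]$ *accessible* if it is empty, or if $E=E'\cup\{e\}$ for a smaller accessible set $E'$ such that $\psi_e\Rightarrow\varphi_{E'}$ is a tautology. For every accessible $E$ we obtain
$$\textstyle\bigwedge_{e\in E}\neg b_e\Rightarrow K\neg\varphi_E.\tag{2}$$
For $E=\emptyset$ we use Gen. Otherwise $K\neg\varphi_{E'}$ gives $K\neg\psi_e$ by D1, then $\neg b_e$ gives $K\neg\varphi_e$ by D4, and D1 gives $K\neg\varphi_E$. Again each set needs $O(1)$ further axioms.

Now let $P$ be bad. Choose a maximal accessible set $E$ disjoint from $P$, and let $\Omega$ consist of the truth assignments falsifying $\varphi_E$. If $j\in[m]\setminus P$ and $V_j=\emptyset$, then $j\in E$ by maximality, so $U_j=\emptyset$. Thus hypothesis (i) of Theorem 2.2 holds. Since $\theta$ has no small countermodel, (ii) fails: some nonempty $I\subseteq P$ supports some $j\notin P$. By D1 and D3, $O(1)$ axioms yield
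$$K\neg\varphi_E\wedge(\varphi_I\gg\psi_I)\Rightarrow b_j.$$
Together with (1), (2), and $\neg b_0$, this excludes $P$ as the set of true comparisons. Doing so for every bad $P$ gives $O(2^m)$ axioms that yield $\theta$.

For the last assertion, partition the truth assignments into definable classes indexed by the grid of Example 2.3, and let $\theta$ deny the conjunction of the requirements there. ∎

A counting argument shows that the base 2 cannot be improved.

**Proposition 3.3:** *There are valid formulas with at most $m$ comparisons whose cost is $\Omega(2^m/m^{3/2})$.*

**Proof:** Let $k=m-1\geq2$, and let $f$ be a monotone Boolean function of $k$ variables with $f(0,\dots,0)=0$. Considering the middle layer of the cube shows that there are at least $2^{\binom{k}{\lfloor k/2\rfloor}}$ such functions. For primitive propositions $r,p_1,\dots,p_k$, put
$$b_i=(r\gg p_i)\ \ (i\le k),\qquad b_m=\bigl(r\gg\neg f(\neg p_1,\dots,\neg p_k)\bigr).$$
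Let $\theta_f$ be $f(b_1,\dots,b_k)\Rightarrow b_m$. If $f(x)=1$, the right side of $b_m$ implies $\bigvee_{x_i=1}p_i$. So $\theta_f$ is valid, by D2 and D0. If $f(x)=0$, take a single world at which $r$ is true and $p_i$ is true just when $x_i=0$. This structure gives $b_1,\dots,b_k$ the values $x$ and falsifies $b_m$.

Consequently, any set $\Sigma$ of proper axioms yielding $\theta_f$ determines $f$. Indeed, $f(x)=0$ exactly when some valuation satisfies $\Sigma$, gives $b_1,\dots,b_k$ the values $x$, and falsifies $b_m$. This test is unaffected by renaming the other comparisons in $\Sigma$.

Each proper axiom amounts to a clause with at most four literals. Up to renaming, there are therefore at most $(2m+8s+1)^{4s}$ sets of at most $s$ axioms. If $s$ is the largest cost of a $\theta_f$, then
$$4s\log_2(2m+8s+1)\ge\binom{k}{\lfloor k/2\rfloor}.$$
The logarithm is $O(m)$ by Theorem 3.2, and the result follows. ∎

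The formulas $\theta_f$ may be exponentially long. We now show that short formulas can also have exponential cost.

Let $G$ be a connected simple 3-regular graph with $n$ vertices. Take a primitive proposition $p_{u,v,t}$ for each ordered pair $(u,v)$ of adjacent vertices and each $t\in\{0,1\}$. For a vertex $v$ and a 0–1 labeling $g$ of its three edges, let $c_{v,g}$ be the comparison
$$\bigvee_{u\text{ adjacent to }v}p_{u,v,g(uv)}\ \gg\ \bigvee_{u\text{ adjacent to }v}p_{v,u,g(uv)}.$$
Informally, what enters $v$ is more likely than what leaves it. Let $\theta_G$ be
$$\bigwedge_v\bigvee_g c_{v,g}\ \Rightarrow\ \bigvee_{\text{edges }uv}\ \bigvee_{g(uv)\ne g'(uv)}(c_{u,g}\wedge c_{v,g'}).$$
This formula has $8n$ comparisons and length $O(n)$.

For a 0–1 labeling $a$ of all the edges, let $H_a$ consist of the $n$ comparisons $c_{v,g}$ in which $g$ agrees with $a$. A structure falsifying $\theta_G$ would satisfy some $H_a$. But the same propositions occur on the left sides of $H_a$ as on the right sides, so D2, D0, and L2 refute $H_a$. Hence $\theta_G$ is valid.

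Let $\mathrm{cut}(G)$ be the least number of edges leaving a set $S$ of vertices with $n/3<|S|\le2n/3$.

**Theorem 3.4:** *Every AX-proof of $\theta_G$ contains at least $2^{\mathrm{cut}(G)}$ distinct instances of L3.*

**Proof:** Let $\Sigma$ be the set of proper axioms in the proof, so that $\Sigma$ yields $\theta_G$. A *derivation* is a finite tree labeled with comparisons, with nodes of the following kinds.

- A leaf is labeled either with some $c_{v,g}$, called a *hypothesis*, or with $\varphi\gg\mathit{false}$ for a satisfiable $\varphi$.
- A node with one child is labeled $\varphi'\gg\psi'$ and its child $\varphi\gg\psi$, where $\varphi\Rightarrow\varphi'$ and $\psi'\Rightarrow\psi$ are tautologies.
- A node with two children is labeled with the conclusion of an instance of L3 in $\Sigma$, and its children with the premises of that instance.

A derivation of $\varphi\gg\psi$ is a *refutation* if $\varphi\Rightarrow\psi$ is a tautology.

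*Step 1: the hypotheses of a refutation.* Consider a derivation of $\varphi\gg\psi$ whose set of hypotheses is $I$. Let $\varphi_I$ and $\psi_I$ be the disjunctions of their left and right sides. We claim that
$$\psi\Rightarrow\psi_I\quad\text{and}\quad\varphi_I\Rightarrow\varphi\vee\psi_I\tag{3}$$
are tautologies, and that $\varphi$ is satisfiable if $I=\emptyset$.

This holds at leaves and is preserved at nodes with one child. At an L3 node, let $J$ and $J'$ be the sets of hypotheses for the first and second premise. By induction, $\varphi_3$ implies $\psi_J$ and $\varphi_2$ implies $\psi_{J'}$. This gives the first tautology for $I=J\cup J'$. Also $\varphi_J$ implies $\varphi_1\vee\varphi_2\vee\psi_J$, and hence $\varphi_1\vee\psi_I$. The same conclusion holds for $\varphi_{J'}$, which gives the second tautology. If $I=\emptyset$, then $\varphi_1\vee\varphi_2$ is satisfiable and $\varphi_2$ is not, so $\varphi_1$ is satisfiable. This proves the claim.

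For a refutation, the claim shows that $I\neq\emptyset$ and that $\varphi_I\Rightarrow\psi_I$ is a tautology. So each proposition on a left side in $I$ also occurs on a right side in $I$. Since $p_{u,v,t}$ occurs on the right only in hypotheses at $u$, we obtain:

$(*)$ If $c_{v,g}\in I$ and $u$ is adjacent to $v$, then $c_{u,g'}\in I$ for some $g'$ with $g'(uv)=g(uv)$.

As $G$ is connected, a refutation has a hypothesis at every vertex.

*Step 2: every labeling $a$ has a refutation with hypotheses in $H_a$.* Suppose that $a$ has none. Let $\nu$ make true just the comparisons that have derivations with hypotheses in $H_a$.

Then $\nu$ satisfies L2 and Gen, since a violation would provide a refutation. By construction, it satisfies the instances of L3 in $\Sigma$, and the instances of L4 in which both implications under $K$ are tautologies. It satisfies the remaining instances of L4 as well: if $\alpha$ is not a tautology, then $\neg\alpha\gg\mathit{false}$ is a permitted leaf, so $\nu$ falsifies $K\alpha$. Thus $\nu$ satisfies $\Sigma$.

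By the first tautology in (3), $\nu$ makes $c_{v,g}$ true exactly when $c_{v,g}\in H_a$. So $\nu$ falsifies $\theta_G$, a contradiction.

*Step 3: exchanging subtrees.* Fix such a refutation $R_a$ for each $a$. Descending from its root, choose a node whose subtree has hypotheses at more than $n/3$ vertices, while this is true of none of its children. Since $n\ge4$, the node is not a leaf, and so it has two children. The set $S_a$ of vertices at which its subtree has hypotheses therefore satisfies $n/3<|S_a|\le2n/3$. Assign to $a$ the instance of L3 used at this node.

Suppose that $a$ and $a'$ are assigned the same instance. Replace the chosen subtree of $R_a$ by the chosen subtree of $R_{a'}$. The result is again a refutation. It contains the hypothesis from $H_{a'}$ at every vertex of $S_{a'}$, and all its hypotheses at other vertices belong to $H_a$. By $(*)$, $a$ agrees with $a'$ on every edge leaving $S_{a'}$.

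Fixing $a'$, we see that its instance is assigned to at most a fraction $2^{-\mathrm{cut}(G)}$ of all labelings. The theorem follows. ∎

One might hope to avoid this bound by choosing other axioms. To see that this cannot succeed, define a *scheme* to be a Boolean combination of metavariables $X_1,\dots,X_r$, ranging over $\mathcal L$, and comparisons built from metavariables for propositional formulas. A *schematic rule* has finitely many schemes as premises (none, for an axiom) and one as conclusion. It may carry any side condition on the propositional metavariables. Its *width* is the number of comparisons displayed in it. It is *sound* if each instance with valid premises has a valid conclusion. For example, AX consists of sound schematic rules of width at most 4.

**Lemma 3.5:** *If $\theta$ has an $s$-line proof from sound schematic rules of width at most $k$, then $\theta$ has cost $O(2^ks)$.*

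**Proof:** Consider one application of a rule, and keep the values of its propositional metavariables fixed. Write $A(\bar X)$ for the conjunction of the premises, $B(\bar X)$ for the conclusion, and $\bar\xi$ for the formulas put in place of $\bar X$. All lines of the proof are valid, so $A(\bar\xi)$ is valid.

For a tuple $\bar t$ of truth constants, let
$$\eta_i=(A(\bar t)\wedge t_i)\vee(\neg A(\bar t)\wedge\xi_i).$$
In any structure, $\bar\eta$ takes the values $\bar t$ if $A(\bar t)$ holds, and the values of $\bar\xi$ otherwise. So $A(\bar\eta)$ is valid. By soundness $B(\bar\eta)$ is valid, and hence so is $A(\bar t)\Rightarrow B(\bar t)$.

The conjunction of these implications over all $\bar t$ has at most $k$ comparisons, so its cost is $O(2^k)$ by Theorem 3.2. It yields $A(\bar\xi)\Rightarrow B(\bar\xi)$. Now sum over the $s$ lines. ∎

**Corollary 3.6:** *There is $c>0$ such that, for all large $\ell$, some valid formula of length at most $\ell$ requires $\Omega(2^{c\ell-k})$ lines in every system of sound schematic rules of width at most $k$. In particular, the worst-case number of lines needed in AX for valid formulas of length at most $\ell$ is $2^{\Theta(\ell)}$.*

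**Proof:** There is $\varepsilon>0$ such that, for every large even $n$, some simple 3-regular graph on $n$ vertices has at least $\varepsilon|S|$ edges leaving each set $S$ with $|S|\le n/2$ [Bollobás 1988]. Such a graph is connected and has $\mathrm{cut}(G)\ge\varepsilon n/3$. Take $n$ proportional to $\ell$, and apply Theorem 3.4 and Lemma 3.5. The upper bound follows from Theorem 3.2, since $m\le\ell$. ∎

The difficulty of $\theta_G$ comes from allowing incomparable worlds. Halpern's system $\mathrm{AX}^M$ for total preorders adds the axiom

L5. $(\varphi_1\gg\varphi_2)\Rightarrow(\varphi_1\gg\varphi_3)\vee(\varphi_3\gg\varphi_2)$.

Call a formula *simple* if both sides of each comparison are built from primitive propositions and $\mathit{false}$ by disjunction. Every $\theta_G$ is simple.

**Proposition 3.7:** *A simple formula of length $\ell$ that is true in all totally preordered structures has an $\mathrm{AX}^M$-proof with $O(\ell^3)$ lines.*

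**Proof:** Let $F$ contain $\mathit{false}$ and all subformulas of the sides of the comparisons. For members of $F$, take all instances of L2, L5, transitivity, and $\neg(\mathit{false}\gg\alpha)$. For each $\gamma=\alpha\vee\beta$ in $F$, take also
$$\neg(\alpha\gg\gamma),\qquad\neg(\beta\gg\gamma),\qquad\neg((\gamma\gg\alpha)\wedge(\gamma\gg\beta)).$$
Each of these $O(\ell^3)$ formulas is an axiom or follows in $O(1)$ lines from L2, L3, D0, and D2.

A valuation satisfying them makes $\gg$ a strict weak order on $F$. It is thus given by a rank function $r:F\to\mathbb N$, with $r(\mathit{false})=0$ and $r(\alpha\vee\beta)=\max(r(\alpha),r(\beta))$. For each primitive $p\in F$ of positive rank, take one world at which only $p$ is true, and order these worlds by rank. This totally preordered structure satisfies $\alpha\gg\beta$ exactly when $r(\alpha)>r(\beta)$. Hence the valuation satisfies the given formula. ∎

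## 4 SHORT PROOFS BY SUBSTITUTION

Let $\mathrm{AX}^S$ be AX together with the following rule.

Sub. From $\theta$ infer any result of simultaneously substituting propositional formulas for primitive propositions in $\theta$.

Substitution takes AX-proofs to AX-proofs, so $\mathrm{AX}^S$ has the same theorems as AX and is sound. It is not covered by Corollary 3.6, because Sub is not schematic.

To prove $\theta_G$ quickly, we would like to speak of the union of the left sides of whichever comparisons are true. Substitution makes this possible. Suppose that we want to prove $\theta$. Let $\rho_1,\dots,\rho_d\in\mathcal L$, and let $q_1,\dots,q_d$ be distinct primitive propositions such that $q_t$ occurs in none of $\theta,\rho_1,\dots,\rho_t$. We call $q_t$ a *name* for $\rho_t$.

A *condition* is a propositional formula $\chi$ in the names. Replacing each $q_t$ in $\chi$ simultaneously by $\rho_t$ gives a formula $\hat\chi\in\mathcal L$. The *transfer formula* for $\chi$ is $\hat\chi\Rightarrow K\chi$. Transfer formulas need not be valid, but they can be assumed and later discharged. By a *resource* we mean a proper axiom or a transfer formula.

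**Lemma 4.1:** *Suppose that a set $\Sigma$ of $s$ resources yields $\theta$.*

*(a) There is an $\mathrm{AX}^S$-proof of $\theta$ with $O(s+d+1)$ lines.*

*(b) An $\mathrm{AX}^S$-proof of $\theta$ can be written down in time polynomial in the total length of $\theta$, $\Sigma$, and $\rho_1,\dots,\rho_d$.*

**Proof:** Let $\Delta_t$ be $(\rho_t\Rightarrow Kq_t)\wedge(\neg\rho_t\Rightarrow K\neg q_t)$, and let $\Delta=\bigwedge_t\Delta_t$. We first prove
$$\Delta\wedge\hat\chi\Rightarrow K\chi\tag{4}$$
for each transfer formula in $\Sigma$.

For (b), prove (4) for every subformula of $\chi$ and for its negation, by induction. Names are covered by $\Delta$, constants by Gen, and each connective by a bounded number of uses of D1.

For (a), take a fresh primitive proposition $z_u$ for each binary string $u$ of length at most $d$. Let $\mu_0=z_\epsilon$ and $M_0=Kz_\epsilon$, where $\epsilon$ is the empty string. For $e\in\{0,1\}$, let a superscript $e$ denote the substitution $z_u\mapsto z_{ue}$. Define
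$$\mu_t=(q_t\wedge\mu_{t-1}^1)\vee(\neg q_t\wedge\mu_{t-1}^0),\qquad M_t=(\rho_t\wedge M_{t-1}^1)\vee(\neg\rho_t\wedge M_{t-1}^0).$$
The formula $\Delta\wedge M_t\Rightarrow K\mu_t$ is an instance of L1 for $t=0$. It follows from the formula for $t-1$ in $O(1)$ lines, using Sub twice and D1 twice. So we reach $t=d$ in $O(d+1)$ lines.

Here $\mu_d$ selects the $z_u$ indexed by the truth values of the names, and $M_d$ selects the $Kz_u$ indexed by the truth values of the $\rho_t$. Given $\chi$, substitute for each $z_u$ the truth value of $\chi$ at $u$. Then $\mu_d$ becomes equivalent to $\chi$, and $\hat\chi\wedge K\mathit{true}$ yields the resulting instance of $M_d$. By Gen and D1, each formula (4) takes $O(1)$ further lines.

In either case we can now prove $\Theta_d$, where $\Theta_0=\theta$ and $\Theta_t=(\Delta_t\Rightarrow\Theta_{t-1})$. The name $q_t$ occurs in neither $\rho_t$ nor $\Theta_{t-1}$. So two applications of Sub to $\Theta_t$ give
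$$\Delta_t[q_t/\mathit{true}]\Rightarrow\Theta_{t-1}\quad\text{and}\quad\Delta_t[q_t/\mathit{false}]\Rightarrow\Theta_{t-1}.$$
Given $K\mathit{true}$ and $K\neg\mathit{false}$, the first antecedent follows from $\rho_t$ and the second from $\neg\rho_t$. Hence $\Theta_{t-1}$ follows in $O(1)$ lines, each of polynomial length. After $d$ such steps we reach $\theta$. ∎

A transfer formula and D1 together give the following principle from $O(1)$ resources.

D5. $\hat\chi\wedge K\alpha\Rightarrow K\gamma$, if $\chi$ is a condition and $\chi\wedge\alpha\Rightarrow\gamma$ is a tautology.

For conditions $\chi_1,\dots,\chi_k$, write $\varphi_\chi=\bigvee_i(\chi_i\wedge\varphi_i)$ and $\psi_\chi=\bigvee_i(\chi_i\wedge\psi_i)$. The next lemma handles all selections of indices at once.

**Lemma 4.2:** *For $k\geq1$, each of the following formulas is yielded by $O(k)$ resources, which can be written down in polynomial time.*

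*(a) $\bigwedge_i(\hat\chi_i\Rightarrow K\alpha_i)\Rightarrow K\bigwedge_i(\chi_i\Rightarrow\alpha_i)$.*

*(b) $\bigl(\bigvee_i\hat\chi_i\bigr)\wedge\bigwedge_i\bigl(\hat\chi_i\Rightarrow(\varphi_i\gg\psi_i)\bigr)\Rightarrow(\varphi_\chi\gg\psi_\chi)$.*

**Proof:** For (a), $K(\chi_i\Rightarrow\alpha_i)$ follows from $\neg\hat\chi_i$ by D5 and from $K\alpha_i$ by D1. Combine these $k$ formulas using D1.

For (b), let $B_t$ be the comparison obtained by keeping the first $t$ disjuncts on each side of $\varphi_\chi\gg\psi_\chi$. By D5 and L4, together with D2 in the last case, $O(1)$ resources yield each of
$$\hat\chi_t\wedge\bigwedge_{i<t}\neg\hat\chi_i\wedge(\varphi_t\gg\psi_t)\Rightarrow B_t,$$
$$\neg\hat\chi_t\wedge B_{t-1}\Rightarrow B_t,\qquad\hat\chi_t\wedge B_{t-1}\wedge(\varphi_t\gg\psi_t)\Rightarrow B_t.$$
The first gives $B_t$ for the least selected $t$, and the other two carry us from there to $B_k$. ∎

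**Theorem 4.3:** *Every valid formula of $\mathcal L$ with $m\ge1$ distinct comparisons has an $\mathrm{AX}^S$-proof with $O(m)$ lines. Some valid formulas with at most $m$ comparisons require $m-O(\log m)$ lines, and some of length at most $\ell$ require $\Omega(\ell)$ lines.*

**Proof:** Let $\theta$ be valid. For $i\in[m]$, take a name $x_i$ for $b_i$ and a name $y_i$ for $K\neg\varphi_i$. Put $\delta=\bigwedge_i(y_i\Rightarrow\neg\varphi_i)$. By Lemma 4.2(a), $O(m)$ resources yield $K\delta$.

Identify a truth assignment to the names with the pair $(P,E)$, where $P$ indexes the true $x_i$ and $E$ indexes the true $y_i$. Suppose that $P$ is bad. Let $\Omega$ be the set of truth assignments to the primitive propositions of $\theta$ that falsify $\varphi_E$. Since $\theta$ is valid, a hypothesis of Theorem 2.2 fails. Fix one failure for each such pair. It is of one of two kinds:

1. an index $j\notin P$ with $V_j=\emptyset\ne U_j$, in which case $j\ne0$ and $j\notin E$;
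2. an index $j\notin P$, possibly 0, and a nonempty $I\subseteq P$ supporting it.

Let the condition $\sigma_j$ hold at exactly the pairs whose chosen failure is of the first kind with index $j$. Define $\tau_j$ in the same way for the second kind. Let $\chi_i$ hold at exactly the pairs whose chosen failure is of the second kind with $i\in I$.

Once the names are given the values $(P,E)$, the formula $\delta$ defines $\Omega$. So the following are tautologies:
$$\sigma_j\wedge\delta\Rightarrow\neg\psi_j,\qquad\tau_j\wedge\delta\Rightarrow(\varphi_\chi\Rightarrow\varphi_j\vee\psi_\chi),\qquad\tau_j\wedge\delta\Rightarrow(\psi_j\Rightarrow\psi_\chi).$$

From the first, D5 and $K\delta$ give $\hat\sigma_j\Rightarrow K\neg\psi_j$. By its definition, $\hat\sigma_j$ yields both $\neg b_j$ and $\neg K\neg\varphi_j$. So D4 gives $\neg\hat\sigma_j$.

Next, include the $O(m)$ resources of Lemma 4.2(b) for $\chi_1,\dots,\chi_m$. These serve for all $j$, since each $\hat\tau_j$ yields the antecedent of that formula. The other two tautologies, with D5 and D3, now give $\hat\tau_j\Rightarrow b_j$. But $\hat\tau_j$ yields $\neg b_j$ if $j\neq0$, and $\neg b_0$ is an axiom. So we obtain $\neg\hat\tau_j$.

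Each $j$ has used $O(1)$ further resources. Since $\neg\theta$ yields $\bigvee_j(\hat\sigma_j\vee\hat\tau_j)$, a total of $O(m)$ resources yields $\theta$. Now apply Lemma 4.1(a).

For the lower bounds, observe that Sub does not increase cost, and that the cost of the conclusion of MP is at most the sum of the costs of its premises. So the $t$th line of an $\mathrm{AX}^S$-proof has cost at most $2^t$. Proposition 3.3 and Corollary 3.6 complete the proof. ∎

The lines of this proof may be exponentially long. With more lines, we can keep the whole proof small. Instead of tabulating the supporting sets, we let the names compute them.

**Theorem 4.4:** *There is a polynomial-time algorithm that, given a valid $\theta\in\mathcal L$, outputs an $\mathrm{AX}^S$-proof of $\theta$. In particular, $\theta$ has a proof with polynomially many symbols.*[2]

**Proof:** Let $p_1,\dots,p_n$ be the primitive propositions of $\theta$. We construct a set $\Sigma$ of resources in two parts, and then show that it yields $\theta$.

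*Computing supporting sets.* For $0\le j\le m$, $0\le t\le m$, and $i\in[m]$, introduce names $x_i^{j,t}$ in order of increasing $t$. Write
$$\varphi^{j,t}=\bigvee_i(x_i^{j,t}\wedge\varphi_i),\qquad\psi^{j,t}=\bigvee_i(x_i^{j,t}\wedge\psi_i).$$
Let $x_i^{j,0}$ name $b_i$, and let $x_i^{j,t+1}$ name $\hat x_i^{j,t}\wedge K(\varphi_i\Rightarrow\varphi_j\vee\psi^{j,t})$.

Put into $\Sigma$ the axiom $\neg b_0$ and, for each $j$, the axioms for the instance of D4 concerning $b_j$. Each $\hat x_i^{j,m}$ yields $b_i$. So by Lemma 4.2(b) and D3, we can also add resources yielding
$$\Bigl(\bigvee_i\hat x_i^{j,m}\Bigr)\wedge K(\varphi^{j,m}\Rightarrow\varphi_j\vee\psi^{j,m})\wedge K(\psi_j\Rightarrow\psi^{j,m})\Rightarrow b_j.\tag{5}$$

*Computing witnesses.* Let $\gamma_1,\dots,\gamma_r$ list all formulas of the forms
$$\neg\varphi_j,\quad\neg\psi_j,\quad\varphi_i\Rightarrow\varphi_j\vee\psi^{j,t},\quad\varphi^{j,m}\Rightarrow\varphi_j\vee\psi^{j,m},\quad\psi_j\Rightarrow\psi^{j,m}.$$
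Let $y_k$ name $K\gamma_k$, and put $\delta=\bigwedge_k(y_k\Rightarrow\gamma_k)$. Add resources yielding $K\delta$, using Lemma 4.2(a).

For each $k$, carry out the following with fresh names $w_1,\dots,w_n$. Let $\alpha_0=\delta\wedge\neg\gamma_k$. Given $\alpha_{t-1}$, let $w_t$ name $\neg K\neg(\alpha_{t-1}\wedge p_t)$, and put $\alpha_t=\alpha_{t-1}\wedge(p_t\Leftrightarrow w_t)$. Then $O(1)$ resources yield
$$K\neg\alpha_t\Rightarrow K\neg\alpha_{t-1}.$$
To see this, assume $K\neg\alpha_t$. If $\hat w_t$ held, D5 would give $K\neg(\alpha_{t-1}\wedge p_t)$, contradicting $\hat w_t$. So $\hat w_t$ fails, which means that $K\neg(\alpha_{t-1}\wedge p_t)$ holds. Now D5 gives $K\neg(\alpha_{t-1}\wedge\neg p_t)$, and D1 gives $K\neg\alpha_{t-1}$.

Let $\beta_k$ be the condition obtained from $\alpha_0$ by replacing each $p_t$ with $w_t$. Since $\neg\beta_k\Rightarrow\neg\alpha_n$ is a tautology, D5 gives $\neg\hat\beta_k\Rightarrow K\neg\alpha_n$. Also, D1 gives $K\delta\wedge K\neg\alpha_0\Rightarrow K\gamma_k$. With the resources for all these steps added, $\Sigma$ yields
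$$\neg K\gamma_k\Rightarrow\hat\beta_k.\tag{6}$$

This completes $\Sigma$. There are polynomially many names and resources, and each step of the two recursions appends one conjunct of polynomial length. So the construction takes polynomial time.

*Correctness.* Let $\nu$ be a valuation satisfying $\Sigma$, and let $P=\{i\in[m]:\nu\models b_i\}$. Give each name $q$ the truth value that $\nu$ gives $\hat q$. Let $\Omega$ be the set of truth assignments to $p_1,\dots,p_n$ that, with these values for the names, satisfy $\delta$. Then
$$\nu\models K\gamma_k\quad\text{iff}\quad\gamma_k\text{ holds throughout }\Omega.\tag{7}$$
The forward direction follows from the definition of $\delta$. Conversely, if $\nu$ falsifies $K\gamma_k$, then (6) says that the values of the corresponding $w_1,\dots,w_n$ form a member of $\Omega$ falsifying $\gamma_k$.

We check the hypotheses of Theorem 2.2. Hypothesis (i) follows from (7) and D4. For (ii), suppose that a nonempty $I\subseteq P$ supports $j\notin P$. Let $I_t$ be the set of $i$ for which $x_i^{j,t}$ is true. Then $I_0=P$ and, by (7),
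$$I_{t+1}=\{i\in I_t:U_i\subseteq U_j\cup V_{I_t}\}.$$
By induction, $I\subseteq I_t$ for every $t$. The $m+1$ nonempty sets $I_0\supseteq\dots\supseteq I_m$ cannot all differ, and the sequence is constant from its first repetition. Hence $U_{I_m}\subseteq U_j\cup V_{I_m}$. Also $V_j\subseteq V_I\subseteq V_{I_m}$. By (7) and (5), $\nu$ satisfies $b_j$, a contradiction.

Thus some structure realizes $P$. It satisfies $\theta$, so $\nu$ does too. Therefore $\Sigma$ yields $\theta$, and Lemma 4.1(b) applies. ∎

## 5 RELATED WORK

Two lines of research bear on these results: completeness theorems for preferential logics, and the complexity of propositional proofs.

The language, its semantics, and the completeness of AX are due to Halpern [1996, 1997]. For the corresponding conditional, completeness was proved by Burgess [1981] and, for consequence relations, by Kraus, Lehmann, and Magidor [1990]. Marti [2021] later proved completeness for convexity on finite sets of points in the plane. Lehmann and Magidor [1992] and Friedman and Halpern [1994] established small countermodels and co-NP completeness. Giordano, Gliozzi, Olivetti, and Pozzato [2009] gave tableau calculi. Closest to our upper bounds is the work of Marti and Pinosio [2016], who use witnessing sets to construct a proof or a countermodel for a single inference between conditionals.

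The greedy construction in Theorem 2.2 and the use of disjoint chains come from this tradition. A quadratic bound on worlds and a $2^{O(m)}$ bound on lines can be extracted from it, and we claim no novelty for those orders of magnitude. Our contributions are the exact number of worlds, the lower bounds on proofs, and the linear and polynomial upper bounds with substitution. We know of no earlier superpolynomial lower bound for AX.

Exponential lower bounds for Hilbert systems of modal logic were proved by Hrubeš [2007]. Jeřábek [2009] used this method to show that substitution gives an exponential speedup in many modal and intermediate logics. Those bounds come from monotone Boolean circuits and have the form $2^{\ell^c}$ with $c<1$. They concern other logics, and the exponent in Corollary 3.6 is linear. The exchange of subtrees in Theorem 3.4 is borrowed from lower bounds for monotone arithmetic circuits [Jerrum and Snir 1982]. The use of expanders and of a node depending on an intermediate number of hypotheses follows work on resolution [Urquhart 1987; Ben-Sasson and Wigderson 2001]. Proposition 3.3 adapts the counting argument of Shannon [1949].

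Our names are a modal form of the extension variables of Cook and Reckhow [1979]. The power of substituting truth constants was studied by Buss [1995], and saving lines by repeated doubling is also a familiar device [Krajíček 1989]. Defining witnesses bit by bit, as in Theorem 4.4, is in the spirit of the simulations of modal by classical proof systems in [Jeřábek 2009].

## 6 CONCLUSION

We have given quantitative forms of the completeness theorem for relative likelihood over partial preorders. For formulas with $m$ comparisons, the worst case is exactly $\lfloor(m+1)^2/4\rfloor$ worlds for countermodels, $2^{m-O(\log m)}$ lines for proofs in AX, and $\Theta(m)$ lines once substitution is allowed. The exponential behavior of AX already appears for formulas of linear length, and no other finite choice of sound schematic rules in $\mathcal L$ avoids it.

We leave two questions open. The first is whether the gap of $m^{3/2}$ between Theorem 3.2 and Proposition 3.3 can be closed. The second is whether a single $\mathrm{AX}^S$-proof can always meet the bounds of both Theorem 4.3 and Theorem 4.4.

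---

[1] We allow the set of worlds to be empty, since the empty structure satisfies AX. To exclude it, add the axiom $\mathit{true}\gg\mathit{false}$ and apply our upper bounds to $(\mathit{true}\gg\mathit{false})\Rightarrow\theta$, which has at most one more comparison than $\theta$.

[2] This has no bearing on whether NP equals co-NP, since checking a proof involves recognizing tautologies. The lower bounds of Section 3 hold despite the same free use of tautologies.
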